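\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\wto}{\stackrel{w}{\to}}
\renewcommand{\hat}{\widehat}
\renewcommand{\top}{{\sf T}}
\allowdisplaybreaks

\title{An Elementary Proof of the Limit Theorem and Oracle Adaptivity for Spectral-Risk Portfolios}
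\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing an empirical spectral risk measure under estimated linear constraints gives an estimator of portfolio weights. Zhou and Yuan (2026) derived its limiting distribution and showed that, for normal scale-mixture returns, the efficient spectral measure can be learned from the same sample at no first-order cost. We prove both results by one short argument. A linear shift of the CVaR threshold separates it from the weights, and a linear change of coordinates turns the active constraints into a fixed cone. Convexity then gives consistency, the rate and the limit together. The proof uses no entropy bounds, expansions of sample quantiles, functional limit theorems or epi-convergence. It also removes a bounded-density hypothesis and shows that the adaptive and oracle portfolios differ by $o_p(T^{-1/2})$.
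\end{abstract}

\section{Introduction}

An estimator that minimizes a convex criterion is determined by the behavior of that criterion on a small ball. If the criterion is larger on the boundary than at the center, every minimizer lies inside, so a single local expansion can settle the whole first-order theory. This paper applies that principle to portfolios that minimize a spectral risk measure, that is, a mixture of conditional values-at-risk (CVaRs). There are three obstacles. The criterion involves a continuum of auxiliary thresholds, the feasible set is estimated, and the mixing measure may itself depend on the data.

\citet{ZY}, henceforth ZY, established the asymptotic theory of these portfolios. Their general result (Theorem 3.3) identifies the limit of the rescaled estimation error with the solution of a random quadratic program. Their adaptivity result (Theorem 6.2) shows that an estimated efficient spectral measure attains the oracle covariance. For the first, they obtain consistency from a Glivenko--Cantelli theorem and convergence of random sets. They then combine a bracketing Donsker theorem, an almost-sure representation, a uniform expansion of sample quantiles and epi-convergence in distribution. For the second, they go through the argument again with a functional limit theorem indexed by the CVaR level. We prove both theorems in full from three observations.

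First, the optimal thresholds never have to be computed. If the threshold is moved along the tangent of the population quantile, the local objective splits into a function of the weights plus a function of the threshold. Minimizing over the threshold contributes a constant, which cancels.

Second, the estimated constraint residuals can serve as coordinates. The active constraints then define a deterministic cone, and the leading term of the objective is a large linear penalty for leaving one face of that cone. One inequality on a small sphere locates the estimator.

Third, a random spectral measure needs no separate theory. The local expansion is uniform in the CVaR level, by L\'evy's inequality for sums with random signs, so it can be integrated against any measure. Oracle adaptivity becomes a special case of the general theorem.

These observations draw on several earlier lines of work. The convexity method is that of \citet{Pollard} and \citet{HP}. It was extended to parameter-indexed problems by \citet{Kato}, and \citet{Brunel} treats fixed convex constraint sets. Quadratic-program limits for stochastic programs go back at least to \citet{Shapiro}. \citet{BKK} connect spectral-risk portfolios with quantile regression, and \citet{ELV} prove asymptotic normality for a single CVaR with the mean constraint dualized. Data-driven choice of an efficient convex loss in regression is studied by \citet{Feng}.

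On the technical side, our threshold shift adapts the centering of covariates that decouples slopes from intercepts in composite quantile regression \citep{ZouYuan}. We also use the integral identity of \citet{Knight} and the idea of exact penalization \citep{Clarke}. From ZY we keep the smoothing argument for the Hessian, the use of multipliers to rewrite the linear term, the device of integrating over levels last, and the least-squares form and strict convexity of the efficiency functional. We prove everything we need from their paper. Their results on the shape of the optimal measure, the mean-variance comparison and the radial likelihood estimator play no part in the two theorems and are not revisited.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:general} states the general theorem. Section~\ref{sec:elliptic} evaluates the limit for scale mixtures, Section~\ref{sec:adaptive} deduces adaptivity, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

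\section{Spectral Risk Measures and Empirical Portfolios}
\label{sec:setup}

Let $r_1,\dots,r_T$ be independent copies of a return vector $r\in\R^N$, with $N$ fixed. Put $x=-r$, so that the portfolio $w$ has loss $w^\top x$. Write $\P f=\E f(r)$, $\P_Tf=T^{-1}\sum_if(r_i)$ and $\G_T=\sqrt T(\P_T-\P)$. For a square-integrable vector $f$, the Gaussian limit of $\G_Tf$ is denoted by $\G f$. The Euclidean norm is $|\cdot|$.

For $\alpha\in(0,1)$, define
\[
L_\alpha(w,z)=z+\frac{(w^\top x-z)_+}{1-\alpha},\qquad
R_\alpha=\P L_\alpha,\qquad \hat R_\alpha=\P_TL_\alpha .
\]
The population and empirical CVaRs of the loss are \citep{RU}
\[
C_\alpha(w)=\min_{z\in\R}R_\alpha(w,z),\qquad
\hat C_\alpha(w)=\min_{z\in\R}\hat R_\alpha(w,z).
\]
Both are finite convex functions of $w$.

Fix $u\in(0,1/2)$ and let $\cM$ be the set of probability measures on $[u,1-u]$. It is compact under weak convergence, which is metrized by the Wasserstein distance $W_1$. Suprema over $\alpha$ are taken on $[u,1-u]$. \emph{Replacing a subscript $\alpha$ by a measure $m\in\cM$ means integration against $m$.} Thus $C_m=\int C_\alpha\dd m(\alpha)$ and $\hat C_m$ are the population and empirical spectral risks.

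\section{General Asymptotic Theory}
\label{sec:general}

This section makes no use of ellipticity. We first expand the empirical criterion and then minimize the expansion under the constraints.

\subsection{Scores, Curvature and the Local Expansion}

\begin{ass}\label{ass:density}
We have $\E|r|^2<\infty$. For $w\ne0$, the loss $w^\top x$ has a positive density $p_w$. The functions $p_w(z)$, $\E[x\mid w^\top x=z]$ and $\E[xx^\top\mid w^\top x=z]$ are continuous in $(w,z)$ on $\{w\neq0\}$.
\end{ass}

Let $z(w,\alpha)$ be the $\alpha$-quantile of $w^\top x$. Given $w_*\ne0$, set
\begin{gather*}
Y=w_*^\top x,\qquad q_\alpha=z(w_*,\alpha),\qquad
e_\alpha=\E[x\mid Y=q_\alpha],\qquad
\kappa_\alpha=\frac{p_{w_*}(q_\alpha)}{1-\alpha},\\
\psi_\alpha=e_\alpha+\frac{(x-e_\alpha)\one\{Y>q_\alpha\}}{1-\alpha},\qquad
g_\alpha=\P\psi_\alpha,\qquad
H_\alpha=\kappa_\alpha\operatorname{Cov}(x\mid Y=q_\alpha).
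\end{gather*}

\begin{lem}[Population derivatives]\label{lem:deriv}
Let Assumption~\ref{ass:density} hold and put $\xi=(x^\top,-1)^\top$. On $\{w\ne0\}$, the function $R_\alpha$ is twice continuously differentiable, with
\begin{equation}\label{eq:hess}
\nabla R_\alpha=\P\nabla L_\alpha,\qquad
\nabla^2R_\alpha(w,z)=\frac{p_w(z)}{1-\alpha}\,\E[\xi\xi^\top\mid w^\top x=z].
\end{equation}
The quantities $q_\alpha,e_\alpha,\kappa_\alpha,g_\alpha,H_\alpha$ are continuous in $\alpha$. For $m\in\cM$, we have $\nabla C_m(w_*)=g_m$ and $\nabla^2C_m(w_*)=H_m$. Almost surely, $\psi_m$ is the gradient at $w_*$ of $w\mapsto\int L_\alpha(w,z(w,\alpha))\dd m(\alpha)$.
\end{lem}

The last assertion identifies $\psi_m$ with the score that ZY denote by $\nabla_wU_m(w_*;r)$.

\begin{prop}[Expansion uniform in the level]\label{prop:expansion}
Under Assumption~\ref{ass:density}, for each fixed $h\in\R^N$,
\[
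\sup_\alpha\Big|T\big\{\hat C_\alpha(w_*+h/\sqrt T)-\hat C_\alpha(w_*)\big\}
-\sqrt T\,h^\top\P_T\psi_\alpha-\tfrac12h^\top H_\alpha h\Big|\pto0 .
\]
\end{prop}

\subsection{Minimization under Estimated Linear Constraints}

Let $\cE$ and $\cI$ be finite sets indexing equalities and inequalities. Each constraint has a square-integrable coefficient vector $F_j(r)\in\R^N$ with mean $a_j$. A deterministic constraint is one with constant $F_j$. For $m\in\cM$, the population problem is
\begin{equation}\label{eq:pop}
\text{minimize } C_m(w)\quad\text{subject to}\quad
a_j^\top w=b_j\ \ (j\in\cE),\qquad a_j^\top w\le b_j\ \ (j\in\cI).
\end{equation}
The \emph{empirical problem} replaces $a_j$ by $\P_TF_j$ and $C_m$ by $\hat C_{\hat m}$. Here $\hat m\in\cM$ may be $m$ itself or may depend on the sample.

\begin{ass}[Constraint regularity]\label{ass:licq}
Problem \eqref{eq:pop} has a solution $w_*\ne0$. The vectors $a_j$ of the active constraints (the equalities and the inequalities binding at $w_*$) are linearly independent.
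\end{ass}

There are then unique multipliers with $g_m+\sum_j\eta_ja_j=0$, nonnegative on binding inequalities and zero on slack ones. Split the binding inequalities into $\cI_+$, where $\eta_j>0$, and $\cI_0$, where $\eta_j=0$. Put
\[
\cT_*=\{d\in\R^N:a_j^\top d=0\text{ for all }j\in\cE\cup\cI_+\}.
\]

\begin{ass}[Curvature]\label{ass:curv}
The matrix $H_m$ is positive definite on $\cT_*$.
\end{ass}

\begin{defn}[Local quadratic program]\label{def:qp}
Let $h(\G_T)$ be the minimizer of
\[
M_T(h)=h^\top\G_T\Big(\psi_m+\sum_j\eta_jF_j\Big)+\tfrac12h^\top H_mh
\]
subject to
\[
a_j^\top h+w_*^\top\G_TF_j=0\ \ (j\in\cE\cup\cI_+),\qquad
a_j^\top h+w_*^\top\G_TF_j\le0\ \ (j\in\cI_0).
\]
Define $h(\G)$ in the same way, with $\G$ in place of $\G_T$.
\end{defn}

Existence and uniqueness of these minimizers are shown in the proof of the next theorem.

\begin{thm}[Limit theorem for a fixed or estimated spectral measure]\label{thm:main}
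Let Assumptions~\ref{ass:density}--\ref{ass:curv} hold. Suppose that $\hat m=m$ or, more generally, that
\begin{equation}\label{eq:mhat}
W_1(\hat m,m)\pto0\qquad\text{and}\qquad g_{\hat m}\perp\cT_* .
\end{equation}
Then the empirical problem has a solution with probability tending to one, and any measurable solution $\hat w$ satisfies
\[
\sqrt T(\hat w-w_*)=h(\G_T)+o_p(1)\wto h(\G).
\]
In particular $\hat w\pto w_*$ and, with $\mu=\E r$,
\[
\sqrt T(\hat w-w_*)^\top\mu\wto h(\G)^\top\mu,\qquad
\sqrt T\{C_m(\hat w)-C_m(w_*)\}\wto h(\G)^\top g_m .
\]
\end{thm}

The case $\hat m=m$ contains Theorem 3.3 of ZY. Their Assumptions 1--4 imply ours, and $h(\G)$ is their $h_{c,s}$. Their additional requirement that the densities be uniformly bounded is not needed. For random $\hat m$, condition \eqref{eq:mhat} involves neither a rate nor independence from the sample. Its orthogonality requirement prevents the choice of criterion from moving the target.

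\section{Estimation Risk under Normal Scale Mixtures}
\label{sec:elliptic}

We now turn to the target-return problem, whose constraints are $w^\top\mu=\mu_0$ (estimated, with coefficient vector $r$) and $w^\top\one=1$ (deterministic). Let $\hat w_m$ be a measurable solution of its empirical version with measure $m$.

\begin{ass}\label{ass:ell}
We have $r=\mu+\lambda\Sigma^{1/2}\mathbf z$, where $\Sigma\succ0$, $\mathbf z\sim{\sf N}(0,I_N)$, and $\lambda>0$ is independent of $\mathbf z$ with law $P_\lambda$ and $\E\lambda^2<\infty$. The matrix $\mu^{(1)}=[\,\mu\ \ \one\,]$ has rank two.
\end{ass}

With $J=\Sigma^{-1}\mu^{(1)}(\mu^{(1)\top}\Sigma^{-1}\mu^{(1)})^{-1}$, define
\begin{gather*}
w_*=J(\mu_0,1)^\top,\qquad b_*=J(1,0)^\top,\qquad
P_\perp=\Sigma^{-1}-J\mu^{(1)\top}\Sigma^{-1},\\
s_*=|\Sigma^{1/2}w_*|,\qquad c=b_*^\top\Sigma w_*/s_* .
\end{gather*}

Let $\cQ$ be the set of laws on $(0,\infty)$ with finite second moment, under the metric $W_2$. For $Q\in\cQ$, take independent $\lambda\sim Q$ and $Z\sim{\sf N}(0,1)$. Let $U$ be the distribution function of $\lambda Z$ evaluated at $\lambda Z$, so that $U$ is uniform on $(0,1)$. Put
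\[
\varphi_\alpha(p)=\frac{\one\{p>\alpha\}}{1-\alpha},\qquad
\rho_\alpha=\E[\lambda Z\,\varphi_\alpha(U)].
\]
The number $\rho_\alpha$ is the CVaR of a centered nondegenerate variable, so it is positive. The efficiency functional is
\begin{equation}\label{eq:I}
I(m;c,Q)=\E\bigg[\lambda^2\Big(c+\frac{\varphi_m(U)-1}{\rho_m}\Big)^2\bigg].
\end{equation}
Expanding the square gives the double integral by which ZY define $I(m;c)$, because $\E[\lambda^2\one\{U>\alpha\}]$ and $\E[\lambda Z\one\{U>\alpha\}]$ are their $\cT(1-\alpha)$ and $\mathcal U(1-\alpha)$.

\begin{prop}[Common target and covariance]\label{prop:cov}
Let Assumptions~\ref{ass:density} and \ref{ass:ell} hold. For every $m\in\cM$, the target-return problem satisfies Assumptions~\ref{ass:licq} and \ref{ass:curv} with the same $w_*$ and $\cT_*$, and $g_m\perp\cT_*$. The vector $h(\G)$ is centered Gaussian with covariance
\[
\Sigma_{\rm SRM}(m)=s_*^2\,\E[\lambda^2]\,b_*b_*^\top+s_*^2\,I(m;c,P_\lambda)\,P_\perp .
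\]
\end{prop}

This is the matrix $\Sigma(\mu_0,\rho_m)$ of ZY. Since $P_\perp\succeq0$, a minimizer of $I$ minimizes it in Loewner order.

\section{Data-Adaptive Portfolio Estimation}
\label{sec:adaptive}

It remains to check that the estimated efficient measure is consistent. This follows from a deterministic continuity property.

\begin{prop}[Stability of the optimal measure]\label{prop:stable}
For each $(c,Q)\in\R\times\cQ$, the functional $I(\cdot\,;c,Q)$ has a unique minimizer $m_*(c,Q)$ over $\cM$. The map $(c,Q)\mapsto m_*(c,Q)$ is continuous.
\end{prop}

Normalize $\E\lambda^2=1$, so that $\Sigma$ is the covariance of $r$. Let $\hat c$ be $c$ evaluated at the sample mean and covariance, and let $\hat P_\lambda\in\cQ$ be any estimator of $P_\lambda$. The oracle and adaptive measures are
\[
m_0=m_*(c,P_\lambda),\qquad \hat m=m_*(\hat c,\hat P_\lambda).
\]

\begin{thm}[Oracle adaptivity]\label{thm:adapt}
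Let Assumptions~\ref{ass:density} and \ref{ass:ell} hold with $\E\lambda^2=1$, and let $W_2(\hat P_\lambda,P_\lambda)\pto0$. Then $\hat w_{\hat m}\pto w_*$,
\[
\sqrt T(\hat w_{\hat m}-\hat w_{m_0})\pto0,\qquad\text{and}\qquad
\sqrt T(\hat w_{\hat m}-w_*)\wto{\sf N}\big(0,\Sigma_{\rm SRM}(m_0)\big).
\]
\end{thm}

This contains Theorem 6.2 of ZY, whose hypotheses include Assumption~\ref{ass:density} and a nonsingular KKT matrix, which forces our rank condition. It adds that the adaptive and oracle portfolios agree to first order on the same sample.

\section{Conclusion}
\label{sec:conclusion}

The limit theorem and oracle adaptivity both follow from one expansion of empirical CVaR that is uniform in the level. After two linear substitutions, convexity removes the thresholds and locates the constrained minimizer. The argument uses the restriction of levels to $[u,1-u]$ and the independence of the observations. As in ZY, extreme levels, dependent returns and growing dimension are not covered.

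\appendix

\section{Proofs for Section~\ref{sec:general}}

The proofs use three standard facts and one maximal inequality, collected in Appendix~\ref{app:aux}.

\subsection{Proof of Lemma~\ref{lem:deriv}}

\begin{proof}
Put $\Gamma(w,z)=p_w(z)\E[\xi\xi^\top\mid w^\top x=z]$, which is continuous on $\{w\neq0\}$. Let $k_\varepsilon$ be a continuous probability density supported in $[-\varepsilon,\varepsilon]$, and let $\ell_\varepsilon=(\cdot)_+*k_\varepsilon$. Then $0\le\ell_\varepsilon'\le1$ and $\ell_\varepsilon''=k_\varepsilon$. By dominated convergence, $\E\ell_\varepsilon(w^\top x-z)$ has gradient $\E[\xi\,\ell_\varepsilon'(w^\top x-z)]$ and Hessian
\[
\E[\xi\xi^\top k_\varepsilon(w^\top x-z)]=\int\Gamma(w,z+y)k_\varepsilon(y)\dd y .
\]
As $\varepsilon\to0$, these functions converge to $\E(w^\top x-z)_+$, their gradients converge to $\E[\xi\one\{w^\top x>z\}]$, and their Hessians converge locally uniformly to $\Gamma$. This proves \eqref{eq:hess}.

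The quantile $z(w,\alpha)$ solves $\partial_zR_\alpha=0$, and $\partial_z^2R_\alpha>0$. By the implicit function theorem it is $C^1$ in $(w,\alpha)$, with $\nabla_wz(w_*,\alpha)=e_\alpha$. Hence $\nabla C_\alpha(w)=(\nabla_wR_\alpha)(w,z(w,\alpha))$. This equals $g_\alpha$ at $w_*$, and its derivative there is
\[
\kappa_\alpha\big(\E[xx^\top\mid Y=q_\alpha]-e_\alpha e_\alpha^\top\big)=H_\alpha .
\]
Both derivatives of $C_\alpha$ are continuous in $(w,\alpha)$, so they may be integrated against $m$.

Finally, $L_\alpha(w,z(w,\alpha))$ is Lipschitz near $w_*$, uniformly in $\alpha$, and has gradient $\psi_\alpha$ at $w_*$ unless $Y=q_\alpha$. Almost surely the exceptional levels form an $m$-null set, and dominated convergence gives the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansion}}

\begin{proof}
For $t\in\R$, put $\tau=e_\alpha^\top h+t$ and
\[
D_\alpha(h,t)=T\big\{\hat R_\alpha(w_*+h/\sqrt T,\;q_\alpha+\tau/\sqrt T)-\hat R_\alpha(w_*,q_\alpha)\big\}.
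\]
This function is convex in $t$, and
\begin{equation}\label{eq:profile}
T\big\{\hat C_\alpha(w_*+h/\sqrt T)-\hat C_\alpha(w_*)\big\}=\min_tD_\alpha(h,t)-\min_tD_\alpha(0,t).
\end{equation}

\paragraph{Separation of the weights and the threshold.}
Let $v=h^\top x-\tau=h^\top(x-e_\alpha)-t$. The identity $(y+d)_+-y_+=d\int_0^1\one\{y+sd>0\}\dd s$ gives
\[
D_\alpha(h,t)=\sqrt T\,h^\top\P_T\psi_\alpha-\beta_\alpha t+\sqrt T\,\P\Delta+\G_T\Delta,
\]
where
\[
\beta_\alpha=\frac{\G_T\one\{Y>q_\alpha\}}{1-\alpha},\qquad
\Delta=\frac{v}{1-\alpha}\int_0^1\Big(\one\{Y+sv/\sqrt T>q_\alpha\}-\one\{Y>q_\alpha\}\Big)\dd s .
\]
Fix $K>1$. We estimate the last two terms uniformly over $\alpha$ and $|t|\le K$. On this range $\tau$ is bounded.

The term $\sqrt T\,\P\Delta$ is $T$ times the first-order Taylor remainder of $R_\alpha$. The Hessian \eqref{eq:hess} is continuous in $(w,z,\alpha)$, so uniformly
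\[
\sqrt T\,\P\Delta=\tfrac12\kappa_\alpha\E[v^2\mid Y=q_\alpha]+o(1)
=\tfrac12h^\top H_\alpha h+\tfrac12\kappa_\alpha t^2+o(1).
\]
There is no cross term, because $\E[x-e_\alpha\mid Y=q_\alpha]=0$.

For $\G_T\Delta$, fix $s$ and apply Lemma~\ref{lem:max} to the two weights $V=h^\top x$ and $V=1$, with
\[
Y_T=Y+sh^\top x/\sqrt T,\qquad z=q_\alpha+s\tau/\sqrt T,\qquad z'=q_\alpha .
\]
The expected supremum of the contribution at $s$ tends to zero by part (b). It is bounded uniformly in $s$ and $T$ by part (a). Integrating over $s$ gives $\E\sup_{\alpha,|t|\le K}|\G_T\Delta|\to0$. Therefore
\begin{equation}\label{eq:split}
D_\alpha(h,t)=\Big\{\sqrt T\,h^\top\P_T\psi_\alpha+\tfrac12h^\top H_\alpha h\Big\}
+\Big\{\tfrac12\kappa_\alpha t^2-\beta_\alpha t\Big\}+o_p(1),
\end{equation}
uniformly over $\alpha$ and $|t|\le K$.

\paragraph{Elimination of the threshold.}
The second bracket is minimized at $t_\alpha=\beta_\alpha/\kappa_\alpha$. Since $\min_\alpha\kappa_\alpha>0$, Lemma~\ref{lem:max}(a) gives $\sup_\alpha|t_\alpha|=O_p(1)$. Consider the event that $\sup_\alpha|t_\alpha|\le K-1$ and the uniform error in \eqref{eq:split} is less than $\min_\alpha\kappa_\alpha/4$. On it, $D_\alpha(h,t_\alpha\pm1)>D_\alpha(h,t_\alpha)$ for every $\alpha$, so by convexity the minimum over $t\in\R$ is attained in $[-K,K]$. The probability of this event tends to one as $T\to\infty$ and then $K\to\infty$. Thus, uniformly in $\alpha$,
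\[
\min_tD_\alpha(h,t)=\sqrt T\,h^\top\P_T\psi_\alpha+\tfrac12h^\top H_\alpha h-\frac{\beta_\alpha^2}{2\kappa_\alpha}+o_p(1).
\]
The term $\beta_\alpha^2/(2\kappa_\alpha)$ does not depend on $h$, and it cancels in \eqref{eq:profile}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The multiplier equation gives $g_m\perp\cT_*$, so \eqref{eq:mhat} covers the case $\hat m=m$.

\paragraph{Integration over the levels.}
Put $f_T(\alpha)=\G_T\psi_\alpha$, and choose constants $\delta_T\to0$ with $W_1(\hat m,m)/\delta_T\pto0$. An optimal coupling of $\hat m$ and $m$, together with Markov's inequality, gives
\[
\Big|\int f_T\dd(\hat m-m)\Big|\le
\sup_{|\alpha-\alpha'|\le\delta_T}|f_T(\alpha)-f_T(\alpha')|
+2\sup_\alpha|f_T(\alpha)|\,\frac{W_1(\hat m,m)}{\delta_T}.
\]
Apply Lemma~\ref{lem:max} with $Y_T=Y$ and with $V$ equal to $1$ or a coordinate of $x$. Since $q_\alpha$, $e_\alpha$ and $(1-\alpha)^{-1}$ are uniformly continuous, the right side is $o_p(1)$. Also $g_{\hat m}\pto g_m$ and $H_{\hat m}\pto H_m$. Integrating Proposition~\ref{prop:expansion} against $\hat m$ therefore yields, for each $h$,
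\begin{equation}\label{eq:lan}
T\big\{\hat C_{\hat m}(w_*+h/\sqrt T)-\hat C_{\hat m}(w_*)\big\}
-\sqrt T\,h^\top g_{\hat m}-h^\top\G_T\psi_m\pto\tfrac12h^\top H_mh .
\end{equation}
The left side is convex in $h$, so by (F1) the convergence is uniform on compact sets.

\paragraph{Residuals as coordinates.}
Set the slack inequalities aside for now. Complete the active $a_j$ to a basis of $\R^N$. Regard each added vector as a constant $F_j$ that carries no constraint and has $\eta_j=0$. Let $A$ and $B_T$ be the $N\times N$ matrices with rows $a_j^\top$ and $\G_TF_j^\top$. Then $B_T=O_p(1)$, and $\hat A=A+B_T/\sqrt T$ is invertible with probability tending to one. For $w=w_*+h/\sqrt T$, define
\[
y=\sqrt T(\hat Aw-Aw_*)=Ah+B_Tw_*+B_Th/\sqrt T .
\]
The empirical versions of the active constraints say exactly that $y$ belongs to the fixed cone
\[
\cK=\{y:\ y_j=0\text{ for }j\in\cE,\ \ y_j\le0\text{ for }j\in\cI_+\cup\cI_0\}.
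\]
Write $g_{\hat m}=-A^\top\hat\eta$. By \eqref{eq:mhat}, $\hat\eta\pto\eta$ and $\hat\eta_j=0$ outside $\cE\cup\cI_+$. The definition of $y$ gives
\[
\sqrt T\,h^\top g_{\hat m}=-\sqrt T\,\hat\eta^\top y+\hat\eta^\top B_Th+\sqrt T\,\hat\eta^\top B_Tw_*,
\]
and the last term is constant in $y$. Moreover, $h=A^{-1}(y-B_Tw_*)+o_p(1)$ uniformly for bounded $y$. So by \eqref{eq:lan}, the objective $T\hat C_{\hat m}(w)$ is, up to an additive random constant, a convex function $\Phi_T(y)$ satisfying
\begin{equation}\label{eq:phi}
\Phi_T(y)=\Psi_T(y)-\sqrt T\,\hat\eta^\top y+o_p(1),\qquad
\Psi_T(y):=M_T\big(A^{-1}(y-B_Tw_*)\big),
\end{equation}
uniformly on compact sets.

\paragraph{The quadratic program.}
Under the substitution $h=A^{-1}(y-B_Tw_*)$, Definition~\ref{def:qp} minimizes $\Psi_T$ over the face
\[
\cK_0=\{y\in\cK:y_j=0\text{ for }j\in\cI_+\}\subset A\cT_* .
\]
The Hessian of $\Psi_T$ is deterministic, does not depend on $T$, and is positive definite on $A\cT_*$. Complete the square on this subspace. The minimizer $y_T$ is then the projection onto $\cK_0$, in the Hessian inner product, of a fixed linear function of $(\G_T\psi_m,B_T)$. It therefore exists, is unique, and is a fixed continuous function of that vector. By the central limit theorem,
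\[
y_T=O_p(1),\qquad h(\G_T)=A^{-1}(y_T-B_Tw_*)\wto h(\G).
\]
First-order optimality gives a constant $\gamma>0$ such that
\begin{equation}\label{eq:growth}
\Psi_T(y')\ge\Psi_T(y_T)+\gamma|y'-y_T|^2\qquad\text{for all }y'\in\cK_0 .
\end{equation}

\paragraph{Comparison on a sphere.}
Fix $\varepsilon\in(0,1)$, and fix $\underline\eta>0$ smaller than every $\eta_j$ with $j\in\cI_+$. Consider the ball $|y-y_T|\le\varepsilon$. Because $y_T=O_p(1)$, the Lipschitz constant $\Lambda_T$ of $\Psi_T$ on this ball is $O_p(1)$, and the corresponding portfolios are within $O_p(T^{-1/2})$ of $w_*$. Hence, with probability tending to one:
\begin{itemize}
\item $\hat\eta_j\ge\underline\eta$ for all $j\in\cI_+$, and $\sqrt T\,\underline\eta\ge\Lambda_T+\gamma$;
\item throughout the ball, the error in \eqref{eq:phi} is less than $\gamma\varepsilon^2/2$ and the empirical versions of the slack inequalities hold.
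\end{itemize}
On this event, take $y\in\cK$ with $|y-y_T|=\varepsilon$. Write $y=y'+y''$, where $y''$ consists of the $\cI_+$ coordinates of $y$. Then
\[
y'\in\cK_0,\qquad |y'-y_T|^2+|y''|^2=\varepsilon^2,\qquad -\hat\eta^\top y\ge\underline\eta\,|y''| .
\]
By \eqref{eq:growth} and $|y''|\le1$,
\[
\Psi_T(y)-\sqrt T\,\hat\eta^\top y
\ \ge\ \Psi_T(y')+(\sqrt T\,\underline\eta-\Lambda_T)|y''|
\ \ge\ \Psi_T(y_T)+\gamma\varepsilon^2 .
\]
Since $\hat\eta^\top y_T=0$, it follows that $\Phi_T(y)>\Phi_T(y_T)$. By convexity along segments from $y_T$, the same holds at every point of $\cK$ outside the ball. The part of $\cK$ in the ball is compact, contains $y_T$, and satisfies all the empirical constraints. So the empirical problem has a solution, and every solution lies in the ball.

As $\varepsilon$ is arbitrary, $\hat w$ has coordinates $y_T+o_p(1)$, which means $\sqrt T(\hat w-w_*)=h(\G_T)+o_p(1)$. Consistency is immediate, and the remaining two limits follow by the delta method.
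\end{proof}

\subsection{Auxiliary Results}\label{app:aux}

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, independent of the sample. We quote three standard facts.
\begin{itemize}
\item[(F1)] \emph{Convexity lemma} \citep[Section 6]{Pollard}. If random convex functions on $\R^N$ converge in probability at each point to a finite deterministic function, then they converge in probability uniformly on each compact set.
\item[(F2)] \emph{Symmetrization} \citep[Lemma 2.3.1]{VW}. For a countable class of integrable functions, $\E\sup_f|\G_Tf|\le2\,\E\sup_f|T^{-1/2}\sum_i\epsilon_if(r_i)|$.
\item[(F3)] \emph{L\'evy's inequality} \citep[Appendix A.1]{VW}. Partial sums $S_l$ of independent symmetric variables satisfy $\Pr(\max_{l\le n}|S_l|>t)\le2\Pr(|S_n|>t)$.
\end{itemize}
From (F3), for real numbers $v_1,\dots,v_n$,
\begin{equation}\label{eq:levy}
\E\max_{l\le n}\Big|\sum_{i\le l}\epsilon_iv_i\Big|^4
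\le2\,\E\Big|\sum_{i\le n}\epsilon_iv_i\Big|^4\le6\Big(\sum_{i\le n}v_i^2\Big)^2 .
\end{equation}
The next lemma is a form of the classical equicontinuity of weighted empirical distribution functions. Its suprema reduce to countable ones by right-continuity.

\begin{lem}\label{lem:max}
Let $V,Y,Y_1,Y_2,\dots$ be measurable real functions of $r$, with $\P V^2<\infty$.
\begin{itemize}
\item[(a)] For any $Y$, we have $\E\sup_z|\G_T(V\one\{Y>z\})|\le4(\P V^2)^{1/2}$.
\item[(b)] If the law of $Y$ has no atoms, $Y_T\to Y$ pointwise, and $0<\delta_T\to0$, then
\[
\E\sup_{|z-z'|\le\delta_T}\big|\G_T\big(V\one\{Y_T>z\}-V\one\{Y>z'\}\big)\big|\to0 .
\]
\end{itemize}
\end{lem}

\begin{proof}
We may assume $\P V^2=1$. For $X\in\{Y,Y_T\}$, put
\[
S_X(z)=T^{-1/2}\sum_i\epsilon_iV(r_i)\one\{X(r_i)>z\}.
\]
Condition on the sample and sort it by decreasing $X$. The values $S_X(z)$ are then partial sums. So \eqref{eq:levy} gives $\E\sup_z|S_Y(z)|\le6^{1/4}\,\E(\P_TV^2)^{1/2}\le2$, and (F2) gives (a).

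For (b), fix $k\ge2$. Choose $-\infty=z_0<z_1<\dots<z_k=\infty$ such that $\P(V^2\one\{z_{j-1}<Y\le z_j\})=1/k$ for each $j$. By dominated convergence,
\[
d_{T,j}:=\P\big(V^2\,|\one\{Y_T>z_j\}-\one\{Y>z_j\}|\big)\to0 .
\]
Together with the law of large numbers, this shows that $\sigma_j^2:=\P_T(V^2\one\{z_{j-1}<X\le z_j\})\to1/k$ in $L^1$ for both choices of $X$. Let
\[
\omega_X=\max_j\sup_{z_{j-1}\le z\le z_j}|S_X(z)-S_X(z_j)| .
\]
Apply \eqref{eq:levy} conditionally in each cell and sum the fourth moments. This gives
\[
\E\omega_X\le\E\Big(6\sum_j\sigma_j^4\Big)^{1/4}\to(6/k)^{1/4}.
\]
For large $T$, any $z,z'$ with $|z-z'|\le\delta_T$ lie in a common interval $[z_{j-1},z_{j+1}]$. Hence
\[
|S_{Y_T}(z)-S_Y(z')|\le2\omega_{Y_T}+2\omega_Y+\sum_{j=1}^{k-1}|S_{Y_T}(z_j)-S_Y(z_j)| .
\]
The $j$th summand has second moment $d_{T,j}\to0$. By (F2), the upper limit of the expectation in (b) is at most $8(6/k)^{1/4}$. Let $k\to\infty$.
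\end{proof}

\section{Proofs for Sections~\ref{sec:elliptic} and \ref{sec:adaptive}}

\subsection{Proof of Proposition~\ref{prop:cov}}

\begin{proof}
The loss $w^\top x$ has the law of $-w^\top\mu+|\Sigma^{1/2}w|\lambda Z$. Hence $C_m(w)=-w^\top\mu+\rho_m|\Sigma^{1/2}w|$. By the definitions, $w_*$ is feasible and $\Sigma w_*/s_*=c\mu+c'\one$ for some scalar $c'$. Differentiating,
\[
g_m=-(1-c\rho_m)\mu+c'\rho_m\one,\qquad
H_m=\frac{\rho_m}{s_*}\Big(\Sigma-\frac{\Sigma w_*w_*^\top\Sigma}{s_*^2}\Big).
\]
So $w_*$ is optimal for every $m$, the return constraint has multiplier $\eta=1-c\rho_m$, and $g_m$ is orthogonal to $\cT_*=\{d:\mu^{(1)\top}d=0\}$. For $d\in\cT_*$ we have $H_md=(\rho_m/s_*)\Sigma d$. This and the rank condition verify Assumptions~\ref{ass:licq} and \ref{ass:curv}.

The feasible points of the limiting program are $h=b_*\G Y+d$ with $d\in\cT_*$. Since $\Sigma b_*\perp\cT_*$, the optimal $d$ minimizes $d^\top\G(\psi_m+\eta r)+\rho_m\,d^\top\Sigma d/(2s_*)$ over $\cT_*$. Thus
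\[
h(\G)=\G\Big(b_*Y-\frac{s_*}{\rho_m}P_\perp(\psi_m+\eta r)\Big).
\]
Put $Z=-w_*^\top\Sigma^{1/2}\mathbf z/s_*$ and $\zeta=P_\perp\Sigma^{1/2}\mathbf z$. The identities $P_\perp\mu^{(1)}=0$, $P_\perp\Sigma w_*=0$ and $P_\perp\Sigma P_\perp=P_\perp$ show that $\zeta\sim{\sf N}(0,P_\perp)$ is independent of $(\lambda,Z)$, and that
\[
Y=-\mu_0+s_*\lambda Z,\qquad P_\perp r=\lambda\zeta .
\]
In particular $\E[P_\perp x\mid Y]=0$. Since $Y$ has a positive density and $e_\alpha$ is continuous, $P_\perp e_\alpha=0$ for every $\alpha$. Also $\{Y>q_\alpha\}=\{U>\alpha\}$, so $P_\perp\psi_m=-\varphi_m(U)\lambda\zeta$. Substituting,
\[
h(\G)=s_*\,\G\bigg(\lambda Z\,b_*+\Big(c+\frac{\varphi_m(U)-1}{\rho_m}\Big)\lambda\zeta\bigg).
\]
Because $\zeta$ is centered and independent of $(\lambda,Z)$, the two terms are uncorrelated. Their covariances are $\E[\lambda^2]b_*b_*^\top$ and $I(m;c,P_\lambda)P_\perp$.
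\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
We first show that $I$ is jointly continuous. Let $(m_n,c_n,Q_n)\to(m,c,Q)$. Couple $\lambda_n\sim Q_n$ and $\lambda\sim Q$, independently of $Z$, so that $\lambda_n\to\lambda$ in $L^2$. The distribution functions of $\lambda_nZ$ converge to the continuous distribution function of $\lambda Z$, hence uniformly. Therefore $U_n\pto U$.

By monotonicity and weak convergence, $\varphi_{m_n}(p_n)\to\varphi_m(p)$ whenever $p_n\to p$ and $m\{p\}=0$. Since $U$ is uniform, $\varphi_{m_n}(U_n)\pto\varphi_m(U)$. These variables are bounded by $1/u$, while $\lambda_nZ\to\lambda Z$ and $\lambda_n^2\to\lambda^2$ in $L^1$. It follows that $\E[\lambda_nZ\varphi_{m_n}(U_n)]\to\rho_m>0$, and then that \eqref{eq:I} converges. As $\cM$ is compact, minimizers exist.

For uniqueness, let $m_1$ and $m_2$ be minimizers and put $f_i=(\varphi_{m_i}-1)/\rho_{m_i}$. Let $m\in\cM$ be proportional to $m_1/\rho_{m_1}+m_2/\rho_{m_2}$. By linearity, $(\varphi_m-1)/\rho_m=(f_1+f_2)/2$. The parallelogram identity gives
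\[
I(m;c,Q)=\min_{\cM}I(\cdot\,;c,Q)-\tfrac14\E\big[\lambda^2\{f_1(U)-f_2(U)\}^2\big].
\]
Since $\lambda>0$, this forces $f_1=f_2$ almost everywhere. On $(0,u)$ we have $f_i=-1/\rho_{m_i}$, so $\rho_{m_1}=\rho_{m_2}$. Hence the left-continuous functions $\varphi_{m_1}$ and $\varphi_{m_2}$ agree. As $\mathrm dm_i(\alpha)=(1-\alpha)\dd\varphi_{m_i}(\alpha)$, we get $m_1=m_2$.

Finally, let $(c_n,Q_n)\to(c,Q)$. By joint continuity, every cluster point of $m_*(c_n,Q_n)$ minimizes $I(\cdot\,;c,Q)$. Compactness and uniqueness give $m_*(c_n,Q_n)\to m_*(c,Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
The index $c$ is continuous in $(\mu,\Sigma)$ under Assumption~\ref{ass:ell}, so $\hat c\pto c$ by the law of large numbers. Proposition~\ref{prop:stable} then gives $W_1(\hat m,m_0)\pto0$, and Proposition~\ref{prop:cov} gives $g_{\hat m}\perp\cT_*$. Theorem~\ref{thm:main} with $m=m_0$ therefore applies to both $\hat w_{\hat m}$ and $\hat w_{m_0}$. Each equals $w_*+\{h(\G_T)+o_p(1)\}/\sqrt T$, with the same $h(\G_T)$. Proposition~\ref{prop:cov} identifies the limit law.
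\end{proof}

\end{document}
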